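# The Survivors of an Artificial Prediction Market

Claude

*Autonomous unpublished manuscript*

**Abstract.** An artificial prediction market learns by moving money between its participants. If they stake their whole budgets in proportion to their beliefs, training is Bayes' rule and only the best participant survives. This paper determines what happens when they bet more cautiously. In a large market drawn from a smooth $d$-parameter family, the survivors are the vertices of an explicit face of the Delaunay triangulation of the participants. All other participants are ruined exponentially fast. The number of survivors converges in distribution to one plus a sum of $d$ independent Bernoulli variables, whatever the density from which the participants were drawn. For a well-specified model in which everyone stakes a fraction $\eta$, the limit is $1+\mathrm{Binomial}(d,1-\eta)$. These results allow features, any number of classes and price-dependent betting functions, and they follow from a finite-sample theorem. For constant betting we also show that the market maximizes a penalized likelihood, that the surviving budgets fluctuate according to a Dirichlet law, and that the long-run error has a closed form.

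## 1. Introduction

A prediction market turns the bets of many participants into a price that can be read as a probability. When the market is run repeatedly, money flows to those who bet well and their influence on the price grows. Barbu and Lay (2012) made this into a supervised learning method, in which classifiers are the participants and each training example settles one round of bets. They proved that with constant betting a round is a step of stochastic gradient ascent on the likelihood. They left open the generalization error and, in their discussion of kernel methods, how to obtain a market with few active participants.

The betting functions of a market do not change with time, so its step size does not shrink and its budgets need not converge. What the market learns is decided by who keeps the money. Economists call this the *market selection* problem. For participants who stake everything, the classical answer is that the one closest to the truth takes all (Kelly, 1956; Blume and Easley, 1992). With smaller stakes, several participants can coexist, as shown for two outcomes by Kets et al. (2014) and Bottazzi and Giachini (2019). To our knowledge, the identity and number of the survivors have not been determined for more outcomes or in the presence of features.

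Section 4 determines both for large markets. Theorem 3 gives the exponential rate at which each budget decays, with error terms explicit in the number of training examples. The survivors lie on a sphere with no participant inside, and the rate of ruin of the others is governed by how far outside it they lie. Theorem 4 gives the distribution of the number of survivors. In the simplest case, many traders with random beliefs bet a fraction $\eta$ of their budgets on $K$ outcomes, and

$$\text{number of survivors}\ \Longrightarrow\ 1+\mathrm{Binomial}(K-1,\,1-\eta).$$

This limit depends neither on the true probabilities nor on the density of the beliefs. It also holds for traders with constant relative risk aversion $1/\eta$. For other betting functions, and for misspecified models, the success probabilities $1-\eta$ are replaced by the eigenvalues of an explicit matrix.

Section 5 returns to the likelihood. At a fixed stake, the constant market minimizes, to leading order, a weighted sum of the loss of its price and the average loss of its participants. The second term makes it sparse. Its long-run excess loss is between $\eta/(2-\eta)$ and $1$ times that of its best participant, and we compute it. A last theorem treats arbitrary classifiers and arbitrary data at small stakes, and identifies which maximum likelihood solution the market selects.

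All proofs are in the Appendix.

## 2. The Market and Its Participants

### 2.1 Prices and Training

We use the market of Barbu and Lay (2012). Training examples $(x,y)$, with $y\in\{1,\dots,K\}$, are independent and identically distributed. We write $p(x)$ for the true vector of class probabilities and $E$ for the expectation over one example. Let $\Delta$ be the probability simplex in $\mathbb R^K$, and let $\Delta_\epsilon=\{c\in\Delta:\min_k c_k\ge\epsilon\}$.

There are $M$ participants, with budgets $\beta_m$ that sum to one. A contract for class $k$ costs $c_k$ and pays $1$ if $y=k$. Participant $m$ spends the fraction $\phi_m^k(x,c)$ of its budget on such contracts. If class $k$ occurs, its *return* is

$$r_m^k(x,c)=\frac{\phi_m^k(x,c)}{c_k}-\sum_{j=1}^K\phi_m^j(x,c).$$

Note that $c\cdot r_m(x,c)=0$. The market price $c_\beta(x)$ solves the price equations

$$\sum_{m=1}^M\beta_m\,r_m^k(x,c)=0,\qquad k=1,\dots,K. \tag{1}$$

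Training starts from $\beta_m=1/M$ and applies, for each example, the update

$$\beta_m\leftarrow\beta_m\big(1+r_m^y(x,c_\beta(x))\big). \tag{2}$$

Let $\beta(t)$ be the budget vector after $t$ examples, and let $\bar\beta(N)=\frac1N\sum_{t<N}\beta(t)$. Participant $m$ *survives* if $\liminf_N\bar\beta_m(N)>0$. It is *ruined* if $\limsup_N\frac1N\ln\beta_m(N)<0$.

### 2.2 Families of Participants

Let $\Theta\subset\mathbb R^d$ be compact and convex, with $0$ in its interior. Each $\theta\in\Theta$ specifies a classifier $h_\theta(x)\in\Delta$ and a betting function with return $r_\theta$. The participants are points $\theta_1,\dots,\theta_M\in\Theta$, and we put $\theta_\beta=\sum_m\beta_m\theta_m$. The origin stands for the best parameter. It is unknown to the market and need not be a participant.

The following assumptions involve two fixed constants $\epsilon,\kappa_0>0$.

**Assumption 1.** *We have $h_\theta(x)\in\Delta_{2\epsilon}$, and every market formed from the family has a price $c_\beta(x)\in\Delta_\epsilon$. The functions $h_\theta(x)$ and $\ln(1+r_\theta^k(x,c))$ are $C^3$ on $\Theta\times\Delta_\epsilon$, with $C^3$ norms bounded uniformly in $x$. On this set,*

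$$r_\theta(x,h_\theta(x))=0,\qquad (h_\theta(x)-c)\cdot r_\theta(x,c)\ge\kappa_0|h_\theta(x)-c|^2. \tag{3}$$

Thus a participant takes no risk when the price equals its belief, and otherwise favors the contracts it considers cheap.

The growth rate of participant $\theta$ against a price function $c$ is

$$g(\theta,c)=E\ln\big(1+r_\theta^y(x,c(x))\big).$$

**Assumption 2.** *For every $\theta$ and every market price $c_\beta$,*

$$g(\theta,h_0)\le-\kappa_0|\theta|^2,\qquad g(0,c_\beta)\ge\kappa_0\,E|c_\beta(x)-h_0(x)|^2.$$

This is the sense in which $0$ is best. Everyone else loses against its price, and it gains against every other market price.

Let $F(\theta,\theta')=g(\theta,h_{\theta'})$ be the growth rate of a small participant $\theta$ in a market owned by $\theta'$. Define the $d\times d$ matrices

$$\Sigma=-\partial_\theta^2F(0,0),\qquad H=-\partial_\theta\partial_{\theta'}F(0,0). \tag{4}$$

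By Assumption 2, $\Sigma$ is positive definite. The matrix $H$ measures how much a participant suffers when the price moves toward its own belief. For Bayes' rule it is zero.

**Assumption 3.** *The matrix $H$ is symmetric and positive definite.*

We denote by $\nu_1,\dots,\nu_d\in(0,1)$ the eigenvalues of $(\Sigma+H)^{-1}H$. They are unchanged by a linear change of the parameter.

Below, $C$ and $\kappa$ are positive constants that may change from line to line. They, and the constants in $O(\cdot)$, depend only on the family and the data distribution. Except in Theorem 6, they do not depend on $M$, on the points $\theta_m$, or on the number of examples.

## 3. Relation to Existing Markets

Call a family of classifiers *regular* if it satisfies the conditions on $h_\theta$ in Assumption 1 and $E|h_\theta(x)-h_0(x)|^2\ge\kappa|\theta|^2$. One example is logistic regression with bounded, nondegenerate features. Another is a market without features, in which $\theta$ parametrizes the belief itself and $d=K-1$. Put

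$$V=E\big[\nabla\ln h_\theta^y(x)\,\nabla\ln h_\theta^y(x)^T\big]_{\theta=0},\qquad W=-E\big[\nabla^2\ln h_\theta^y(x)\big]_{\theta=0}.$$

**Proposition 1 (Betting Functions).** *For a regular family, Assumptions 1–3 hold in each of the following cases.*

*(a) Constant betting $\phi_\theta=\eta h_\theta$ with $0<\eta<1$, provided that $p(x)\in\Delta_\epsilon$ and*

$$E\big[h_\theta^y(x)/h_0^y(x)\big]\le1\quad\text{for all }\theta. \tag{5}$$

*The $\nu_i$ are the eigenvalues of $(1-\eta)W^{-1}V$.*

*(b) Isoelastic betting $\phi_\theta^k=(h_\theta^k)^\eta c_k^{1-\eta}\big/\sum_j(h_\theta^j)^\eta c_j^{1-\eta}$ with $0<\eta<1$, provided that $h_0=p$. All $\nu_i$ equal $1-\eta$.*

*(c) Betting functions $\phi_\theta^k=\eta\,\psi_\theta^k(x,c_k)$, where $\psi$ satisfies Assumption 1, provided that $h_0=p$ and the fixed number $\eta>0$ is small enough. This includes linear betting $\psi_\theta^k=(1-c_k)\tilde h_\theta^k$, where the classifier $\tilde h_\theta$ is defined by $\tilde h_\theta^k\propto h_\theta^k/(1-h_\theta^k)$.*

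Case (a) is known in economics as fractional Kelly betting. Condition (5) says that no mixture of the classifiers has a larger likelihood than $h_0$. It holds with equality if $h_0=p$. It also holds with equality, for any $p$, if $h_\theta$ is affine in $\theta$ and $0$ maximizes the likelihood. Equality implies $W=V$, and hence $\nu_i=1-\eta$.

Case (b) is the optimal bet of a participant with constant relative risk aversion $1/\eta$ (Storkey et al., 2012).

## 4. Prediction Markets and Delaunay Triangulations

From now on we choose linear coordinates in which $\Sigma=I$. Let $\rho=\min_m|\theta_m|$.

### 4.1 Who Survives

For a budget vector $\beta$ define

$$Q(\beta)=\theta_\beta^TH\theta_\beta+\sum_{m=1}^M\beta_m|\theta_m|^2. \tag{6}$$

**Lemma 2 (Empty Ball).** *A budget vector $u$ minimizes $Q$ if and only if it is supported on the participants nearest to the point $v=-H\theta_u$. The point $v$ is the same for all minimizers. Every participant nearest to $v$ satisfies $|\theta_m|\le C\rho$.*

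Fix a minimizer $u$ and put

$$\Gamma_m=|\theta_m-v|^2-\min_j|\theta_j-v|^2\ \ge 0.$$

The participants with $\Gamma_m=0$ lie on a sphere with no participant inside. For points in general position they are therefore the vertices of a face of the Delaunay triangulation, and there are at most $d+1$ of them.

**Theorem 3 (Selection).** *Let Assumptions 1–3 hold, and let $\theta_1,\dots,\theta_M\in\Theta$ be arbitrary. For $N\ge1$ and $0<\alpha<1$, put $\Lambda=1+\ln(M/\alpha)$ and $\omega=\rho^{3/2}+\sqrt{\Lambda/N}$. With probability at least $1-\alpha$,*

$$\sup_x|c_{\beta(N)}(x)-h_0(x)|^2\le C(\rho^2+\Lambda/N), \tag{7}$$

$$|\theta_{\bar\beta(N)}-\theta_u|\le C\omega, \tag{8}$$

*and for every $m$,*

$$\Big|\frac1N\ln\beta_m(N)+\frac{\Gamma_m}{2}\Big|\le C\big(|\theta_m|^3+|\theta_m|\,\omega+\omega^2\big), \tag{9}$$

$$\frac1N\ln\beta_m(N)\le C(\rho^2+\Lambda/N)-\kappa|\theta_m|^2. \tag{10}$$

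Inequality (7) is a generalization bound for the final market, with no averaging and no decreasing step size. Inequality (10) eliminates the participants whose distance from the origin is much larger than $\rho$. Among the rest, $\Gamma_m$ is typically of order $\rho^2$, while the error in (9) falls to $O(\rho^{5/2})$. In a dense market, (9) therefore separates the survivors from the ruined.

### 4.2 How Many Survive

The following is our main result.

**Theorem 4 (Law of the Survivors).** *Let Assumptions 1–3 hold. Draw $\theta_1,\dots,\theta_M$ independently from a density on $\Theta$ that is continuous and positive at $0$. Let $S$ be the support of $u$, and let $M\to\infty$.*

*(a) With probability tending to one over the draw, $u$ is unique and, for almost every training sequence, all participants in $S$ survive and all others are ruined.*

*(b) The number $|S|$ converges in distribution to $1+B_1+\dots+B_d$, where the $B_i$ are independent Bernoulli variables with means $\nu_i$.*

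*(c) If $N/(M^{2/d}\ln M)\to\infty$, then $\sum_{m\notin S}\beta_m(N)\to0$ in probability.*

The betting functions stay fixed in this limit. In particular, $\eta$ can be any number in $(0,1)$ in cases (a) and (b) of Proposition 1.

For constant betting, the expected number of survivors tends to

$$1+(1-\eta)\operatorname{tr}(W^{-1}V).$$

The trace is the effective number of parameters in Takeuchi's (1976) information criterion. The size of the trained market is thus set by the statistical dimension of the problem, however many participants it starts with.

## 5. Prediction Markets and Penalized Likelihood

This section concerns constant betting, for which $c_\beta=\sum_m\beta_mh_{\theta_m}$. Let $\ell(c)=E\ln\big(h_0^y(x)/c_y(x)\big)$ be the excess loss of a price function. When $h_0=p$, it is the expected KL divergence from the truth.

Under the conditions of Proposition 1(a), the expansions (13) and (14) in the Appendix give

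$$\frac{Q(\beta)}{2\eta}=(1-\eta)\,\ell(c_\beta)+\eta\sum_m\beta_m\,\ell(h_{\theta_m})+O\Big(\sum_m\beta_m|\theta_m|^3\Big). \tag{11}$$

The objective of the market thus moves from maximum likelihood at $\eta=0$ to the choice of the best single participant at $\eta=1$.

### 5.1 Long-Run Error and Budgets

The budgets keep fluctuating around $u$. The next theorem describes these fluctuations and their cost.

**Theorem 5 (Constant Betting).** *Consider case (a) of Proposition 1, with equality in (5).*

*(a) For any participants, almost surely every limit point of $\frac1N\sum_{t<N}\ell(c_{\beta(t)})$ is within $C\rho^{5/2}$ of*

$$\ell^\infty=\frac{2(1-\eta)}{2-\eta}\,\ell(c_u)+\frac{\eta}{2-\eta}\sum_mu_m\,\ell(h_{\theta_m}). \tag{12}$$

*(b) Draw the participants as in Theorem 4. Let $\mu_N$ be the empirical distribution of $\beta(0),\dots,\beta(N-1)$. Let $\mathcal D$ be the Dirichlet distribution on the coordinates $m\in S$ with parameters $2(1-\eta)u_m/\eta$. Then $\limsup_N\mathcal W(\mu_N,\mathcal D)\to0$ in probability as $M\to\infty$, where $\mathcal W$ is the Wasserstein distance for the $\ell_1$ norm.*

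Let $\ell_*=\min_m\ell(h_{\theta_m})$, which is of order $\rho^2$. Let $\gamma=\sum_mu_m\ell(h_{\theta_m})-\ell(c_u)$, which is nonnegative by convexity. Then $\ell^\infty=\ell(c_u)+\frac{\eta}{2-\eta}\gamma$. The optimality of $u$ and (11) give $\ell(c_u)+\eta\gamma\le\ell_*+O(\rho^3)$. Since also $\ell(c_u)\ge0$, we obtain

$$\frac{\eta}{2-\eta}\,\ell_*\ \le\ \ell^\infty\ \le\ \ell_*-\frac{\eta(1-\eta)}{2-\eta}\,\gamma+O(\rho^3).$$

To leading order, the market beats its best participant exactly when more than one participant survives. This has limiting probability $1-\eta^d$. The gain is at most a factor $(2-\eta)/\eta$, although budgets with $\theta_\beta=0$ on nearby participants would have a loss of smaller order. A market with a fixed stake therefore stays short of full efficiency, however long it is trained.

### 5.2 Case Study

Consider two classes and no features. Let $h_-<p<h_+$ be the two beliefs adjacent to the true probability, and put $z=(p-h_-)/(h_+-h_-)$. Minimizing (6) gives $h_+$ the weight $(z-\eta/2)/(1-\eta)$, truncated to $[0,1]$.

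In the large-market limit, both participants survive when $\eta/2<z<1-\eta/2$. The budget of $h_+$ then has the distribution $\mathrm{Beta}\big(2z/\eta-1,\ 2(1-z)/\eta-1\big)$. Since $z$ is asymptotically uniform, coexistence has probability $1-\eta$, as Theorem 4 states.

### 5.3 Arbitrary Classifiers at Small Stakes

For small stakes, neither a parametric family nor a large market is needed. Let $h_1,\dots,h_M$ be any classifiers with values in $\Delta_\epsilon$. Let the data distribution be arbitrary, for instance uniform on a training set.

Let $\mathcal U$ be the set of budget vectors that maximize the likelihood $E\ln\sum_m\beta_mh_m^y(x)$. By strict concavity, the variable $q=\sum_mu_mh_m^y(x)$ is almost surely the same for all $u\in\mathcal U$. Put $a_m=h_m^y(x)/q-1$, and define the *dispersion*

$$D(\beta)=\sum_m\beta_m\,Ea_m^2.$$

Let $\mathcal U^*$ be the set of minimizers of $D$ on $\mathcal U$.

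**Theorem 6 (Least Dispersion).** *For the market with $\phi_m=\eta h_m$, almost surely*

$$\limsup_N\frac1N\sum_{t<N}\operatorname{dist}(\beta(t),\mathcal U^*)\le C\sqrt\eta,$$

*where $C$ depends on the classifiers and the data but not on $\eta\in(0,1)$.*

*Suppose also that $\mathcal U^*$ is a single vector with support $S$, and that every $a_j$ with $Ea_j=0$ lies in the affine hull of $\{a_m:m\in S\}$. Then for every sufficiently small $\eta$, almost surely the participants in $S$ survive and all others are ruined.*

If $0$ is in the relative interior of the convex hull of the $a_m$, and these points are in general position in their span, the additional hypothesis holds. The set $S$ is then the Delaunay simplex containing $0$, in the norm $(Ea^2)^{1/2}$.

## 6. Related Work

**Related work in Economics.** Beygelzimer et al. (2012) identify a market of full Kelly bettors with Bayes' rule, derive the price for fractional Kelly bettors, and simulate its dynamics. For a binary event, Kets et al. (2014) show that different beliefs persist when bets are small. Bottazzi and Giachini (2019) give conditions for such coexistence. They also show that the average price generally differs from the truth, yet is better than every individual belief when several traders survive. Dindo and Massari (2020) study the accuracy of prices when traders shrink their beliefs toward the market. Bottazzi et al. (2018) give sufficient conditions for survival in a related economy with several assets. Our results add the set of survivors and its distribution, for any number of outcomes, together with finite-sample bounds.

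**Related work in Machine Learning.** The constant betting update was later studied as Soft-Bayes by Orseau et al. (2017), who prove regret bounds. The right side of (11) is the log-loss version of the Q-aggregation criterion (Dai et al., 2012). There the criterion is designed and then minimized, while here it results from the budget update. The noise of gradient descent is known to favor sparse solutions under quadratic parametrizations, in the small-step limit (Li et al., 2022) and in a diffusion model (Pillaud-Vivien et al., 2022). Theorem 6 is a counterpart for the discrete market over an infinite horizon.

**Related work in Geometry.** When $H$ is a multiple of the identity, (6) is locality regularized least squares, whose solutions are known to be supported on Delaunay faces (Mueller et al., 2024). In the same case, the cells in our Lemma 8 form the mixed complex of Edelsbrunner (1999), and the binomial form of that lemma is essentially Corollary 5.1 of Edelsbrunner and Nikitenko (2020). We need general $H$ and give a direct proof.

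**Related work in Population Dynamics.** The function $F$ is an invasion fitness in the sense of adaptive dynamics. Quadratic expansions near a singular strategy, and the bound $d+1$ on local coexistence, appear in Durinx et al. (2008). Hofbauer and Imhof (2009) found Dirichlet invariant laws for stochastic replicator equations of the kind that arises as a limit in the proof of Theorem 5. That proof also uses the principle that types present in a stationary population have zero growth rate (Schreiber et al., 2011).

## 7. Conclusion and Future Work

For a large market drawn from a smooth family of cautious participants, we have shown the following.

1. Training concentrates the money on a Delaunay face determined by a convex program.
2. The number of survivors has a limit law that depends only on $d$ eigenvalues.
3. With constant betting, the program is a penalized likelihood. For well-specified or affine families, the long-run error and the distribution of the budgets are explicit.

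The results do not cover overlapping specialized classifiers, such as the leaves of a random forest, or the kernel market of Barbu and Lay. They also exclude nonsmooth betting functions and participants who choose their stakes independently of their beliefs. Another open case is that of an indefinite $H$, where $Q$ is not convex and the survivors may depend on the training sequence.

## Appendix: Proofs

For fixed $x$, let $\dot h$ be the derivative of $h_\theta(x)$ at $\theta=0$. Let $J=-\partial_cr_0(x,h_0(x))$, acting on vectors whose coordinates sum to zero. By (3), we have $\delta\cdot J\delta\ge\kappa_0|\delta|^2$ for such vectors, and $\partial_\theta r_\theta=J\dot h$ at $(0,h_0(x))$.

### Proof of Proposition 1

Smoothness is clear in every case.

**(a)** Here $r_\theta^k=\eta(h_\theta^k/c_k-1)$, so $c_\beta=\sum_m\beta_mh_{\theta_m}$. The inner product in (3) equals $\eta\sum_k(h_\theta^k-c_k)^2/c_k$. This gives Assumption 1.

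Put $a_\theta=h_\theta^y/h_0^y-1$ and $a_\beta=\sum_m\beta_ma_{\theta_m}$. Both have nonpositive mean by (5). We use the concavity of the logarithm and the bound $\ln(1+z)\le z-\kappa z^2$ on bounded ranges to get

$$g(\theta,h_0)=E\ln(1+\eta a_\theta)\le-\kappa Ea_\theta^2,\qquad g(0,c_\beta)\ge-\eta E\ln(1+a_\beta)\ge\kappa Ea_\beta^2.$$

Since $p(x)\in\Delta_\epsilon$ and the family is regular, Assumption 2 follows.

Differentiating $F(\theta,\theta')=E\ln\big((1-\eta)h_{\theta'}^y+\eta h_\theta^y\big)-E\ln h_{\theta'}^y$ gives

$$H=\eta(1-\eta)V,\qquad\Sigma+H=\eta W. \tag{13}$$

Regularity makes $V$ positive definite, so Assumption 3 holds and the $\nu_i$ are as stated.

For later use, (5) shows that $Ea_\theta$ has zero gradient at $0$. Hence $Ea_\theta=\frac12\theta^T(V-W)\theta+O(|\theta|^3)$. Expanding $\ell(c_\beta)=-E\ln(1+a_\beta)$ then gives

$$\ell(c_\beta)=\tfrac12\theta_\beta^TV\theta_\beta+\tfrac12\sum_m\beta_m\theta_m^T(W-V)\theta_m+O\Big(\sum_m\beta_m|\theta_m|^3\Big). \tag{14}$$

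**Facts common to (b) and (c).** Suppose that $h_0=p$ and Assumption 1 holds. Given $x$, the mean return at price $c$ is $(p-c)\cdot r_\theta(x,c)$, which vanishes at $c=p$. Using (3),

$$g(\theta,p)\le-\kappa E|r_\theta(x,p)|^2\le-\kappa E|h_\theta-p|^2.$$

This is the first half of Assumption 2. Also $r_\theta(x,h_{\theta'})=J\dot h(\theta-\theta')$ up to second-order terms. Expanding the logarithm in $F$ gives

$$\Sigma=E\big[(J\dot h)^T\operatorname{diag}(p)\,J\dot h\big],\qquad\Sigma+H=E\big[(J\dot h)^T\dot h\big]. \tag{15}$$

**(b)** Here $1+r_\theta^k=(h_\theta^k/c_k)^\eta/Z_\theta(c)$, where $Z_\theta(c)=\sum_j(h_\theta^j)^\eta c_j^{1-\eta}\le1$. The strictly concave function $\sum_m\beta_m\ln Z_{\theta_m}(c)$ has its maximum in the interior of $\Delta$, and its first-order conditions are (1). They read $c_k^\eta=\sum_m\beta_m(h_{\theta_m}^k)^\eta/Z_{\theta_m}$, so $c_k\ge2\epsilon$. Moreover,

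$$(h_\theta-c)\cdot r_\theta=h_\theta\cdot r_\theta\ge\sum_kh_\theta^k\ln(1+r_\theta^k)\ge\eta\,\mathrm{KL}(h_\theta\|c).$$

Pinsker's inequality gives (3) and, with $\theta=0$, the second half of Assumption 2. Finally $J=\eta\operatorname{diag}(p)^{-1}$, so (15) gives $\Sigma=\eta^2V$ and $\Sigma+H=\eta V$.

**(c)** Multiplying $\psi$ by $\eta$ leaves the prices unchanged and multiplies the returns by $\eta$, so Assumption 1 is preserved. The returns of $\psi_0$ are $O(|c-p|)$. Hence $g(0,c)\ge(\eta\kappa_0-C\eta^2)E|c-p|^2$, with constants that belong to $\psi$. This completes Assumption 2 for small $\eta$.

Put $f_k(c_k)=\psi_0^k(x,c_k)/c_k$. For $\delta,\delta'$ with zero sum we have $\delta'\cdot J\delta=-\eta\sum_kf_k'(p_k)\delta_k\delta'_k$. By (15), $\Sigma+H$ is $\eta$ times a fixed symmetric positive definite matrix, while $\Sigma=O(\eta^2)$. Assumption 3 follows for small $\eta$.

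For linear betting, the price is $c_k=b_k/(n+b_k)$, where $b=\sum_m\beta_m\tilde h_{\theta_m}$ and $n\in(0,1)$ makes the $c_k$ sum to one. It is bounded away from zero. The definition of $\tilde h_\theta$ makes the return of $\psi_\theta$ vanish at $c=h_\theta$, and the inner product in (3) is $\sum_k\tilde h_\theta^k(h_\theta^k-c_k)^2/(h_\theta^kc_k)$. So Assumption 1 holds, after decreasing $\epsilon$ if necessary. ∎

### Proof of Lemma 2

The function $Q$ is convex, and $\partial Q/\partial\beta_m(u)=|\theta_m-v|^2-|v|^2$. This gives the characterization of the minimizers. The first term of (6) is strictly convex in $\theta_\beta$ and the second is linear in $\beta$, so $\theta_u$ and $v$ are unique.

We have $|\theta_u|^2\le Q(u)\le(1+\|H\|)\rho^2$, so $|v|\le C\rho$. A participant nearest to $v$ is within $|v|+\rho$ of $v$. ∎

### Proof of Theorem 3

We first expand one round. For given budgets $\beta$, put

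$$X_\theta=\ln\big(1+r_\theta^y(x,c_\beta(x))\big),\qquad e=EX_0\ge0,\qquad\tau=\Big(\sum_m\beta_m|\theta_m|^3\Big)^{1/3}.$$

Write $\lambda(\theta,c)=\ln(1+r_\theta^y(x,c))$ and $\xi=\partial_\theta\lambda(0,h_0(x))$. The vector $\xi$ is bounded. It has mean zero, because $g(\cdot,h_0)$ has its maximum at $0$.

**Lemma 7.** *Uniformly in $\theta$, $\beta$ and $(x,y)$:*

*(i) $c_\beta(x)-h_0(x)=\dot h\,\theta_\beta+O(\tau^2)=O(\tau)$.*

*(ii) $EX_\theta^2\le C(e+|\theta|^2)$, and $\ \frac12e-C|\theta|^2\le EX_\theta\le Ce-\kappa|\theta|^2$.*

*(iii) The remainder $R_\theta=X_\theta-X_0-\theta\cdot\xi+\theta^TH\theta_\beta+\frac12|\theta|^2$ satisfies $|R_\theta|\le C(|\theta|^2+\tau^2)$ and $|ER_\theta|\le C(|\theta|^3+\tau^3)$.*

*Proof.* Let $\delta=c_\beta(x)-h_0(x)$. By (1),

$$r_0(x,c_\beta)=\sum_m\beta_m(r_0-r_{\theta_m})(x,c_\beta)=O(\tau).$$

Hence $|\delta|\le C\tau$ by (3). Taylor's formula gives $r_\theta(x,c_\beta)=J(\dot h\theta-\delta)+O(|\theta|^2+\tau^2)$. Substituting in (1) gives $J(\dot h\theta_\beta-\delta)=O(\tau^2)$, and (i) follows.

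Since $\lambda(0,h_0)=0$, we have $|X_\theta|\le C(|\theta|+|\delta|)$ and $X_\theta=X_0+\lambda(\theta,h_0)+O(|\theta||\delta|)$. Assumption 2 gives $E|\delta|^2\le Ce$. Thus

$$EX_\theta=e+g(\theta,h_0)+O(|\theta|\sqrt e).$$

Since $-C|\theta|^2\le g(\theta,h_0)\le-\kappa_0|\theta|^2$, part (ii) follows from Young's inequality.

Finally, with derivatives taken at $(0,h_0)$,

$$X_\theta-X_0=\theta\cdot\xi+\tfrac12\theta^T\lambda_{\theta\theta}\,\theta+\theta^T\lambda_{\theta c}\,\delta+O(|\theta|^3+|\delta|^3).$$

By (4), $E\lambda_{\theta\theta}=-I$ and $E[\lambda_{\theta c}\dot h]=-H$. Substituting (i) for $\delta$ gives (iii). ∎

A subscript $s$ now denotes the value in the round played with budgets $\beta(s)$, and $E_s$ is the expectation given the earlier rounds. We use the following standard bound. If $D_s$ is adapted, $|D_s|\le C_0$ and $0<b\le1/(2C_0)$, then with probability at least $1-2\exp(-z)$,

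$$\Big|\sum_{s<t}(D_s-E_sD_s)\Big|\le b\sum_{s<t}E_sD_s^2+\frac zb\qquad\text{for all }t. \tag{16}$$

It follows from $\exp(w)\le1+w+w^2$ for $|w|\le1$ and the maximal inequality for nonnegative supermartingales. We apply (16) to $2M$ sequences with $z=C\Lambda$, and the Azuma–Hoeffding inequality to $d+1$ more. The total failure probability is at most $\alpha$.

**Step 1: the money moves close to the origin.** Apply (16) to $X_{\theta_m,s}$, with $b$ a small constant. By Lemma 7(ii), for all $m$ and $t$,

$$\tfrac14\sum_{s<t}e_s-Ct|\theta_m|^2-C\Lambda\ \le\ \ln\beta_m(t)\ \le\ C\sum_{s<t}e_s-\kappa t|\theta_m|^2+C\Lambda.$$

Take $|\theta_m|=\rho$ in the left inequality and use $\beta_m(t)\le1$. This gives $\sum_{s<t}e_s\le C(t\rho^2+\Lambda)$. The right inequality then gives (10) at every time $t\ge1$, or equivalently

$$|\theta_m|^2\le C\Big(\rho^2+\frac{\Lambda+\ln(1/\beta_m(t))}{t}\Big).$$

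For each $z\ge0$, the participants with $\ln(1/\beta_m)>\ln M+z$ hold at most $\exp(-z)$ in total. Raising the last display to the power $3/2$ and averaging with weights $\beta_m(t)$ therefore gives $\tau_t^2\le C(\rho^2+\Lambda/t)$. With Lemma 7(i), this proves (7).

Since $\Theta$ is bounded, we also have $\tau_t^3\le C\rho^3+C\min\{1,(\Lambda/t)^{3/2}\}$. Hence

$$t\tau_t^3+\sum_{s<t}\tau_s^3\le C(t\rho^3+\Lambda). \tag{17}$$

**Step 2: one vector describes all budgets.** Define

$$Y_t=\sum_{s<t}\big(\xi_s-H(\theta_{\beta(s)}-\theta_u)\big),\qquad\mathcal R_m(t)=\sum_{s<t}R_{\theta_m,s}.$$

The quantity $\theta_m^TH\theta_u+\frac12|\theta_m|^2-\frac12\Gamma_m$ does not depend on $m$. Therefore

$$\ln\beta_m(t)=Z_t+\theta_m\cdot Y_t-\tfrac t2\Gamma_m+\mathcal R_m(t), \tag{18}$$

where $Z_t$ does not depend on $m$.

By Lemma 7(iii) and the boundedness of $\Theta$, both $|E_sR_{\theta_m,s}|$ and $E_sR_{\theta_m,s}^2$ are $O(|\theta_m|^3+\tau_s^3)$. From (16) and (17) we get

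$$|\mathcal R_m(t)|\le C(t|\theta_m|^3+\Lambda). \tag{19}$$

By (17) and Lemma 2, the averages of $|\mathcal R_m(t)|$ with weights $\beta(t)$ and with weights $u$ are both at most $C(t\rho^3+\Lambda)$.

Entropy is at most $\ln M$, and $\ln\beta_m\le0$. Hence

$$\sum_m(\beta_m(t)-u_m)\ln\beta_m(t)\ge-\ln M. \tag{20}$$

Insert (18) in (20). We have $\Gamma_m\ge0$, with equality on the support of $u$. So for $t\le N$,

$$Y_t\cdot(\theta_{\beta(t)}-\theta_u)\ge-C(t\rho^3+\Lambda)\ge-CN\omega^2. \tag{21}$$

**Step 3: this vector stays small.** Let $\Psi(Y)=(N^2\omega^2+Y^TH^{-1}Y)^{1/2}$. The increments of $Y_t$ are bounded and the square root is concave. Therefore

$$\Psi(Y_{t+1})-\Psi(Y_t)\le\frac{Y_t^TH^{-1}\xi_t}{\Psi(Y_t)}+\frac{C-Y_t\cdot(\theta_{\beta(t)}-\theta_u)}{\Psi(Y_t)}.$$

The first term is a bounded martingale difference. By Azuma–Hoeffding, its sum over $t<N$ is at most $C\sqrt{N\Lambda}\le CN\omega$. The second term is at most $C\omega$, by (21), $\Psi\ge N\omega$ and $N\omega^2\ge1$. Since $\Psi(Y_0)=N\omega$, we obtain $|Y_N|\le CN\omega$.

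Azuma–Hoeffding also gives $|\sum_{s<N}\xi_s|\le C\sqrt{N\Lambda}$. The definition of $Y_N$ now yields (8).

**Step 4: the common term.** Averaging (18) with weights $u$ gives

$$Z_N\le C\rho|Y_N|+CN\omega^2.$$

Averaging it with weights $\beta(N)$ gives

$$Z_N\ge-\ln M-\tau_N|Y_N|-CN\omega^2.$$

Since $\tau_N\le C(\rho+\omega)$, we have $|Z_N|\le CN(\rho\omega+\omega^2)$. Substituting this, (19) and the bound on $Y_N$ into (18) proves (9). ∎

### Proof of Theorem 4

Let $\Pi$ be a Poisson process of constant intensity in $\mathbb R^d$. Let $\mathcal N(v)$ be the set of its points nearest to $v$. Almost surely, every $\mathcal N(v)$ is affinely independent. For a finite set $S\subset\Pi$ and a symmetric positive definite $H$, define the cell

$$\mathcal C_S(H)=\{Ha+v:\ a\in\operatorname{relint}\operatorname{conv}S,\ \mathcal N(v)=S\}.$$

**Lemma 8.** *Almost surely the origin lies in exactly one cell $\mathcal C_S(H)$. For this $S$ and all $z>0$,*

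$$\mathbb E\,z^{|S|-1}=\frac{\det(I+zH)}{\det(I+H)}.$$

*Proof.* We first show that every $w\in\mathbb R^d$ has a unique representation $w=Ha+v$ with $a\in\operatorname{conv}\mathcal N(v)$.

For existence, minimize $Q(\beta)-2w\cdot\theta_\beta$ over budget vectors on the points of $\Pi$ in a large ball. As in Lemma 2, the minimizer is supported on those of the points that are nearest to $v=w-H\theta_\beta$, and $v$ stays bounded as the ball grows. For a large enough ball, these points are nearest to $v$ in all of $\Pi$.

For uniqueness, let $a\in\operatorname{conv}\mathcal N(v)$ and $a'\in\operatorname{conv}\mathcal N(v')$. Adding the inequalities that define nearest points gives $(a-a')\cdot(v-v')\ge0$. If also $v-v'=-H(a-a')$, then $a=a'$ and $v=v'$.

The cells are therefore disjoint. Let $|S|=k+1$, and let $T$ be the $k$-dimensional space spanned by the differences of points of $S$. The set $\{v:\mathcal N(v)=S\}$ lies in a translate of $T^\perp$. A point outside all cells has $a$ on the relative boundary of $\operatorname{conv}\mathcal N(v)$, so it lies in one of countably many sets of dimension at most $d-1$. Hence the cells cover almost all of $\mathbb R^d$.

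Replacing $H$ by $zH$ multiplies the determinant of the map $(a,v)\mapsto Ha+v$ on $T\times T^\perp$ by $z^k$. Thus

$$\operatorname{vol}\mathcal C_S(zH)=z^k\operatorname{vol}\mathcal C_S(H). \tag{22}$$

Translating $\Pi$ by $b$ translates all cells by $(I+H)b$. So the probability that a given point lies in a cell with $|S|=k+1$ is a number $\pi_k(H)$ that does not depend on the point. By Fubini's theorem, $\sum_k\pi_k(H)=1$.

Let $U=[0,1)^d$, and let $\bar S$ be the centroid of $S$. With sums over sets of size $k+1$, stationarity gives

$$\begin{aligned}\pi_k(H)\det(I+H)&=\sum_{n\in\mathbb Z^d}\mathbb E\sum_{\bar S\in U+n}\operatorname{vol}\big(\mathcal C_S(H)\cap(I+H)U\big)\\&=\sum_{n\in\mathbb Z^d}\mathbb E\sum_{\bar S\in U}\operatorname{vol}\big(\mathcal C_S(H)\cap(I+H)(U-n)\big)\\&=\mathbb E\sum_{\bar S\in U}\operatorname{vol}\mathcal C_S(H).\end{aligned}$$

By (22), $\pi_k(zH)\det(I+zH)=z^k\pi_k(H)\det(I+H)$. Summing over $k$ proves the lemma. ∎

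**Part (b).** Put $\sigma=M^{-1/d}$, and give $\Pi$ the intensity equal to the density of the participants at $0$. In any fixed ball, the process of the points $\theta_m/\sigma$ converges in total variation to $\Pi$. Indeed, their number is binomial with a converging mean, and their conditional density converges uniformly to a constant.

Write $0=Ha+v$ as in Lemma 8. Consider the ball about $v$ whose radius is $1$ more than the distance from $v$ to $\Pi$. With probability arbitrarily close to one, it lies inside a fixed large ball. Couple the two processes so that they agree in that large ball with probability tending to one.

On these events, Lemma 2 and the homogeneity of $Q$ show that $u$ is the vector of barycentric coordinates of $a$. It is unique, and its support corresponds to $\mathcal N(v)$. Since

$$\frac{\det(I+zH)}{\det(I+H)}=\prod_{i=1}^d(1-\nu_i+\nu_iz),$$

part (b) follows.

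**Parts (a) and (c).** For $L\ge1$, let $\mathcal A_L$ be the event that $u$ is unique and

- $\rho\le L\sigma$;
- $u_m\ge1/L$ for $m\in S$, and $\Gamma_m\ge\sigma^2/L$ for $m\notin S$;
- $|\theta_b-\theta_{b'}|\ge\sigma\|b-b'\|_1/L$ for all budget vectors $b,b'$ supported on $S$.

For $\Pi$, the rescaled conditions hold with some finite random $L$. The coupling therefore gives $\lim_{L\to\infty}\liminf_M\Pr(\mathcal A_L)=1$.

Fix $L$ and work on $\mathcal A_L$. We claim that there is $\gamma_L>0$ such that, for large $M$ and $\Lambda/N\le\gamma_L\sigma^2$, the bounds of Theorem 3 imply

$$\beta_m(N)\le\exp\big(-N\sigma^2/(4L)\big)\qquad\text{for all }m\notin S. \tag{23}$$

For $|\theta_m|\ge L'\sigma$, with $L'$ large in terms of $L$, this follows from (10). For the other $m$, we use $\omega\le(L\sigma)^{3/2}+\sqrt{\gamma_L}\,\sigma$. The right side of (9) is then at most $\sigma^2/(4L)$ when $\gamma_L$ is small and $M$ is large. This proves the claim.

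Taking $\alpha=1/M$ and summing (23) over $m$ proves (c).

For (a), fix a large $M$ and take $\alpha=N^{-2}$. By the Borel–Cantelli lemma, almost surely the bounds of Theorem 3 hold for all large $N$. By (23), everyone outside $S$ is ruined. Every limit point $b$ of $\bar\beta(N)$ is thus supported on $S$, and (8) gives

$$\|b-u\|_1\le CL\rho^{3/2}/\sigma\le CL^{5/2}\sqrt\sigma\le1/(2L).$$

Hence $b_m\ge1/(2L)$ for all $m\in S$, and these participants survive. ∎

### Proof of Theorem 5

Equality in (5) gives $W=V$. By (13) and $\Sigma=I$, we have $V=I/\eta^2$ and $H=\chi I$, where $\chi=(1-\eta)/\eta$. By (14),

$$\ell(c_\beta)=|\theta_\beta|^2/(2\eta^2)+O(\tau^3). \tag{24}$$

**(a)** With $a_\beta$ as in the proof of Proposition 1, we have $Ea_\beta=0$. Hence

$$e=E\big[\ln(1+(1-\eta)a_\beta)-\ln(1+a_\beta)\big]=\eta(2-\eta)\,\ell(c_\beta)+O(\tau^3).$$

Almost surely, (8), (9) and (17) hold for all large $N$ with $\alpha=N^{-2}$. The law of large numbers for bounded martingale differences and Lemma 7(iii) give

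$$\frac1N\sum_mu_m\ln\beta_m(N)=\frac1N\sum_{t<N}e_t-\chi\,\theta_u\cdot\theta_{\bar\beta(N)}-\frac12\sum_mu_m|\theta_m|^2+O(\rho^3)+o(1).$$

By (9) and Lemma 2, the left side is $O(\rho^{5/2})+o(1)$. Using (8), we get

$$\frac{\eta(2-\eta)}N\sum_{t<N}\ell(c_{\beta(t)})=\chi|\theta_u|^2+\frac12\sum_mu_m|\theta_m|^2+O(\rho^{5/2})+o(1).$$

By (24), the first two terms on the right equal $\eta(2-\eta)\ell^\infty+O(\rho^3)$.

**(b)** Work on $\mathcal A_L$ with $M$ large. In this part, constants may depend on $L$. The update is continuous in $\beta$. By the martingale law of large numbers, almost surely every limit point $\mu$ of $\mu_N$ has three properties:

- it is invariant for the update;
- it is supported on the simplex over $S$, by (23);
- it satisfies $\int g(\theta_m,c_\beta)\,d\mu(\beta)\le0$ for all $m$, because budgets are at most $1$.

Take any sequence of markets in $\mathcal A_L$ with $M\to\infty$, and any measures with these properties. Pass to a subsequence along which $|S|$ is constant and $u$, $\mu$ and $\zeta_m=\theta_m/\sigma$, $m\in S$, converge. Keep the same names for the limits. The $\zeta_m$ are affinely independent and $u_m\ge1/L$. It suffices to show that $\mu$ is Dirichlet with parameters $2\chi u_m$.

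On the simplex over $S$, the return is $r_m=\eta(a_{\theta_m}-a_\beta)/(1+a_\beta)=O(\sigma)$. With $\zeta_\beta=\sum_m\beta_m\zeta_m$,

$$Er_m=-\frac{\sigma^2}{\eta}(\zeta_m-\zeta_\beta)\cdot\zeta_\beta+o(\sigma^2),\qquad Er_mr_j=\sigma^2(\zeta_m-\zeta_\beta)\cdot(\zeta_j-\zeta_\beta)+o(\sigma^2).$$

Invariance and Taylor's formula therefore give $\int\mathcal Lf\,d\mu=0$ for every polynomial $f$. Here $\mathcal L$ is the generator of the diffusion

$$d\beta_m=\beta_m(\zeta_m-\zeta_\beta)\cdot(dB-\zeta_\beta\,dt/\eta),$$

which is driven by a Brownian motion $B$ in $\mathbb R^d$ and stays in the simplex.

We use Echeverría's theorem (Ethier and Kurtz, 1986, Theorem 4.9.17). It states that if an operator on a dense algebra of continuous functions on a compact metric space satisfies the positive maximum principle, and a probability measure annihilates its range, then its martingale problem has a stationary solution with that marginal. So our diffusion has a stationary solution with marginal $\mu$.

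By Itô's formula, a coordinate that starts at zero stays there, and otherwise

$$d\ln\beta_m=G_m(\beta)\,dt+(\zeta_m-\zeta_\beta)\cdot dB,\qquad G_m(\beta)=-\tfrac1\eta(\zeta_m-\zeta_\beta)\cdot\zeta_\beta-\tfrac12|\zeta_m-\zeta_\beta|^2.$$

Before the limit, $g(\theta_m,c_\beta)=\sigma^2G_m(\beta)+o(\sigma^2)$. Hence $\int G_m\,d\mu\le0$. Since $\Gamma_m=0$ on $S$, we can also write

$$G_m(\beta)=-\chi\,\zeta_m\cdot(\zeta_\beta-\zeta_u)+(\text{a term independent of }m). \tag{25}$$

By Birkhoff's theorem, the time averages of $\beta_m$ and $G_m(\beta)$ converge almost surely to random limits $b_m$ and $\bar G_m$. If $b_m>0$, then $\bar G_m=\lim_t\frac1t\ln\beta_m(t)=0$. Thus $\sum_mb_m\bar G_m=0$, and (25) gives

$$\sum_mu_m\bar G_m=\sum_m(u_m-b_m)\bar G_m=\chi|\zeta_b-\zeta_u|^2.$$

The left side has nonpositive expectation. Therefore $b=u$ almost surely. No coordinate starts at zero, so $\mu$ is carried by the interior of the simplex.

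Parametrize the interior by $\beta_m\propto\exp(\zeta_m\cdot w)$, where $w$ ranges over the span $T$ of the differences of the $\zeta_m$. By (25),

$$dw=dB_T-\chi\nabla P(w)\,dt,\qquad P(w)=\ln\sum_m\exp\big((\zeta_m-\zeta_u)\cdot w\big)=-\sum_mu_m\ln\beta_m,$$

where $B_T$ is the projection of $B$ on $T$. This nondegenerate Langevin diffusion has a unique invariant law, proportional to $\exp(-2\chi P(w))\,dw$. Since $dw\propto\prod_m\beta_m^{-1}d\beta$, the density of $\mu$ is proportional to $\prod_m\beta_m^{2\chi u_m-1}$. ∎

### Proof of Theorem 6

Write $\|a\|^2=Ea^2$ and $a_\beta=\sum_m\beta_ma_m$. Then $\mathcal U=\{\beta:a_\beta=0\}$ and $\epsilon\le1+a_\beta\le1/\epsilon$. The optimality of $q$ gives $Ea_m\le0$ for all $m$.

The return of participant $m$ is $\eta(a_m-a_\beta)/(1+a_\beta)$. Its growth rate is therefore

$$g_m(\beta)=\eta\,E\frac{a_m-a_\beta}{1+a_\beta}-\frac{\eta^2}2\|a_m\|^2+O(\eta^2\|a_\beta\|+\eta^3).$$

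Almost surely, $\ln\beta_m(t)=\sum_{s<t}g_m(\beta(s))+o(t)$. For $u\in\mathcal U$, the identity $-a/(1+a)=-a+a^2/(1+a)$ gives

$$\sum_mu_mg_m(\beta)\ge\eta\epsilon\|a_\beta\|^2-C\eta^2. \tag{26}$$

Since budgets are at most $1$, it follows that

$$\limsup_t\frac1t\sum_{s<t}\|a_{\beta(s)}\|^2\le C\eta. \tag{27}$$

Hence, for all large $t$,

$$\frac1t\ln\beta_m(t)=\eta\,\Phi_t(a_m)-\frac{\eta^2}2\|a_m\|^2+O(\eta^{5/2}), \tag{28}$$

where $\Phi_t(a)=\frac1t\sum_{s<t}E\big[(a-a_{\beta(s)})/(1+a_{\beta(s)})\big]$ is affine in $a$.

Let $\beta'$ be any budget vector with $a_{\beta'}=a_{\beta(t)}$. Inequality (20) holds with $\beta'$ in place of $u$. When (28) is inserted in it, the affine terms cancel, and we get

$$D(\beta(t))\le D(\beta')+C\sqrt\eta.$$

The function $a\mapsto\min\{D(\beta'):a_{\beta'}=a\}$ is convex and piecewise linear on a polytope, hence Lipschitz. Thus

$$D(\beta(t))\le\min_{\mathcal U}D+C\|a_{\beta(t)}\|+C\sqrt\eta.$$

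By Hoffman's (1952) bound, the distance to a nonempty polyhedron is at most a constant times the violation of its defining constraints. So $\operatorname{dist}(\beta(t),\mathcal U^*)\le C(\|a_{\beta(t)}\|+\sqrt\eta)$. Averaging and using (27) proves the first assertion.

Now let $\mathcal U^*=\{u\}$ and let $\eta$ be small. By the first assertion, the participants in $S$ survive. If $Ea_j<0$, then $\Phi_t(a_j)=Ea_j+O(\sqrt\eta)$ for large $t$, and (28) shows that $j$ is ruined.

It remains to treat $j\notin S$ with $Ea_j=0$. Write $a_j=\sum_{m\in S}w_ma_m$ with $\sum_mw_m=1$. Starting from $u$, move a small amount of budget to $j$, taking it from $S$ in the signed proportions $w_m$. The result stays in $\mathcal U$. Since $u$ is the unique minimizer of $D$ there,

$$\gamma_j:=\|a_j\|^2-\sum_{m\in S}w_m\|a_m\|^2>0.$$

By (28),

$$\frac1t\ln\beta_j(t)=\sum_{m\in S}\frac{w_m}t\ln\beta_m(t)-\frac{\eta^2}2\gamma_j+O(\eta^{5/2}). \tag{29}$$

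By the first assertion and Markov's inequality, for large $t$ there is a time $s\le t$ with $t-s\le C\sqrt\eta\,t$ at which $\beta_m(s)\ge u_m/2$ for all $m\in S$. Then (26) gives

$$\sum_mu_m\ln\beta_m(t)\ge-C-C\eta^2(t-s)-o(t)\ge-C\eta^{5/2}t.$$

Every term on the left is nonpositive, so $\frac1t\ln\beta_m(t)=O(\eta^{5/2})$ for each $m\in S$. For small $\eta$, the right side of (29) is therefore at most $-\eta^2\gamma_j/4$, and $j$ is ruined. ∎
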